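\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\T}{\mathbb{T}}

\begin{document}
\title{Convergent Simplex Subdivisions and\\ Undecidable Termination on Forms with One Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\small{\bf Abstract}
Hou and Xu showed that every convergent self-similar subdivision of the simplex proves the nonnegativity of every positive definite form in finitely many steps. This paper studies forms with a single zero, placed at a vertex. We construct a convergent subdivision, in a fixed but large number of variables, such that for every lower semicomputable $\theta^*\in(0,1)$ there are rational linear forms $s,t$ for which it proves $s^2-2\theta st+t^2\ge0$, $0\le\theta<1$, exactly when $\theta<\theta^*$. Conversely, such a critical constant is lower semicomputable for every rational subdivision. For our subdivision, termination is undecidable even if every coefficient may be changed by ten percent. A second construction gives fixed convergent subdivisions, face-to-face at every level, for which termination is undecidable on quadratic forms in seven variables and on cubic forms in five. The subdivisions are built for these purposes, and no undecidability is claimed for the barycentric one.}

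\section{Introduction}

A form with nonnegative coefficients is nonnegative on the simplex. Yang's successive difference substitution \cite{Yang} repeats a fixed set of linear substitutions until all the resulting forms are of this kind. Yao \cite{Yao} proved that its weighted version, which is the barycentric subdivision, stops on every positive definite form, and Hou and Shao \cite{HS} bounded the number of steps. Hou and Xu \cite{HX} then allowed an arbitrary self-similar subdivision. They showed that convergence alone suffices to prove every positive definite form and to refute every indefinite one.

Nonnegative forms with zeros remain. In 2006 Yang asked which forms his method can prove (see \cite{Yao}), and it is observed in \cite{HX} that the program does not stop on some positive semi-definite forms. Sloth \cite{Sloth} found a quartic with an isolated zero that no triangulation certifies. These works leave room for an effective criterion of termination for a convergent subdivision, at least when the zeros are very simple.

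This paper shows that there is no such criterion in general, even for quadratic forms whose only zero is a vertex of the simplex. The main result, Theorem \ref{main}, concerns the inequality $s^2+t^2\ge2\theta st$, where $s,t$ are rational linear forms with nonnegative coefficients. It holds for all $\theta\le1$, but a given subdivision may prove it only up to a smaller critical constant. We determine the constants in $(0,1)$ that occur for rational convergent subdivisions. They are exactly the lower semicomputable numbers, and a single subdivision realizes all of them. For that subdivision no computable function bounds the number of steps, and undecidability survives perturbation of the coefficients. Theorem \ref{small} gives undecidability, without this robustness, in five and seven variables.

The reason is that convergence controls the size of the cells but not their angles at a vertex. We show that any finite system of nonsingular nonnegative rational matrices can be placed there. Several known ideas are then used. Checking a counter $a$ by means of $2^a+2^{-a}$ goes back to Freivalds \cite{Fr} and to Condon and Lipton \cite{CL}. Related inapproximability results for probabilistic planning are in \cite{MHC}, and the form of our classification follows Hochman and Meyerovitch \cite{HM}. Section 5 uses Dube's geometric coding of Post's problem \cite{Dube} and the squaring device of probabilistic automata (see \cite{BC}).

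Section 2 fixes the notation. Section 3 constructs convergent subdivisions with prescribed substitutions at the vertices. Section 4 determines the critical constants, Section 5 treats few variables, and Section 6 gives examples.

\section{Self-similar subdivisions and their substitutions}

Let $\T_n=\{X\in\mathbb{R}_+^n:\sum x_i=1\}$, with vertices $e_1,\dots,e_n$. Vectors are columns unless stated otherwise. A triangulation is always finite and face-to-face, with rational vertices. Its maximal simplexes are called cells. A nonnegative matrix is \emph{normalized} if its columns sum to $1$.

\subsection{Rules and termination}

\begin{definition}
A \emph{rule} $L$ on $\T_n$ is a triangulation of $\T_n$ with an ordering of the vertices of each cell. We identify a cell with the normalized matrix whose columns are its vertices. The $m$-th self-similar subdivision consists of the simplexes $A_1\cdots A_m\T_n$ with $A_i\in L$. The rule is \emph{convergent} if their largest diameter tends to $0$. It has \emph{ratio} $\rho$ if any two vertices of a cell are at $\ell_1$-distance at most $2\rho$.
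\end{definition}

For $m\ge2$ the $m$-th subdivision need not be face-to-face. The same is true of the subdivision in \cite[Fig.~4(b)]{HX}.

\begin{definition}
A form is \emph{trivially positive} if all its coefficients are nonnegative. A form $F$ \emph{terminates} under $L$ if, for some $m$, all the forms $F(A_1\cdots A_mX)$ with $A_i\in L$ are trivially positive. The least such $m$ is the \emph{number of steps}.
\end{definition}

In the language of \cite{HX}, the sequence $\{\mathrm{SLS}^{(m)}(F)\}$ is then positively terminating.

\begin{lemma}\label{ratio}
A rule of ratio $\rho<1$ is convergent.
\end{lemma}
\begin{proof}
A vector $v$ with sum zero equals $\frac12\|v\|_1(P-Q)$ for some $P,Q\in\T_n$. Hence $\|Av\|_1\le\rho\|v\|_1$ for $A\in L$, and the simplexes of the $m$-th subdivision have $\ell_1$-diameter at most $2\rho^m$.
\end{proof}

The next lemma is what the proof of \cite[Theorem 4.1]{HX} establishes. For the barycentric rule, which is convergent, it is due to Yao \cite{Yao}.

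\begin{lemma}\label{pd}
If $L$ is convergent and $F$ is positive on $\T_n$, then $F$ terminates.
\end{lemma}
\begin{proof}
The coefficients of $F(AX)$ are positive multiples of values of the symmetric multilinear form of $F$ at columns of $A$. This multilinear form is positive on the diagonal of $\T_n\times\dots\times\T_n$, hence near it.
\end{proof}

\begin{lemma}\label{konig}
\emph{(i)} $F$ terminates iff every infinite sequence $A_1,A_2,\dots$ in $L$ has a prefix for which $F(A_1\cdots A_mX)$ is trivially positive.

\emph{(ii)} If $F'$ terminates and $F-F'$ is trivially positive, then $F$ terminates.
\end{lemma}
\begin{proof}
Nonnegative substitutions preserve trivial positivity. This gives (ii), and with K\"onig's lemma it gives (i).
\end{proof}

\subsection{Colored rules}

A rule on $\T_n$ is \emph{colored} if its vertices have colors $1,\dots,n$, adjacent vertices have different colors, and each cell is ordered by color. Two cells then induce the same subdivision, with the same colors, on a common face. By induction, \emph{all self-similar subdivisions of a colored rule are face-to-face}.

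To \emph{star} a simplex is to perform the stellar subdivision at a rational point of its relative interior. We need Izmestiev's extension of colorings \cite{Iz}, and we include a proof because we use its steps.

\begin{lemma}\label{color}
Let $\Sigma$ be a subcomplex of a triangulation of $\T_n$, properly colored with $1,\dots,n$. Star all simplexes of positive dimension outside $\Sigma$, in order of decreasing dimension. After finitely many further starrings outside $\Sigma$, the coloring extends to a proper coloring of the whole triangulation with $1,\dots,n$.
\end{lemma}
\begin{proof}
After the first stage, every edge with both ends in $\Sigma$ belongs to $\Sigma$. Give color $1$ to all vertices outside $\Sigma$. Then only color $1$ can occur at both ends of an edge.

Call a simplex with $k$ vertices \emph{crowded} if all its colors are less than $k$. No simplex of $\Sigma$ is crowded. Star a crowded simplex $\tau$ with $k$ maximal, and give the new vertex color $k$. By maximality, all vertices in the link of $\tau$ have colors greater than $k$. So the new vertex differs in color from its neighbors.

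A new simplex consists of the new vertex, at most $k-1$ vertices of $\tau$, and $j\ge0$ vertices of the link, whose colors are distinct. It has at most $k+j$ vertices and some color at least $k+j$, so it is not crowded. Thus the number of crowded simplexes decreases. When none is left, no edge has colors $1,1$.
\end{proof}

\section{Termination of forms with a zero at a vertex}

In this section we reduce termination to a question about products of matrices that need not be normalized.

\begin{definition}
A \emph{substitution graph} of order $r$ is a finite directed graph, with loops and multiple arcs allowed, in which each arc carries a nonsingular nonnegative rational $r\times r$ matrix. Its nodes are called states and are numbered $1,2,\dots$. Paths start at state $1$. For a finite path $\gamma$, let $M_\gamma$ be the product of its matrices, from left to right.

A form $G$ in $r$ variables \emph{terminates on the graph} if every infinite path has a prefix $\gamma$ for which $G(M_\gamma Y)$ is trivially positive.
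\end{definition}

\begin{definition}
The graph is \emph{admissible} if it has at most $r$ states and the following holds at each state $q$. There are a triangulation $\Gamma_q$ of $\T_r$ and a positive rational multiple $\hat v$ of each of its vertices $v$. The arcs leaving $q$ correspond to distinct cells of $\Gamma_q$, and the columns of the matrix of an arc are the vectors $\hat v$ of its cell, in some order.
\end{definition}

\begin{theorem}\label{real}
Given an admissible graph of order $r\ge2$ and $\rho\in(0,1)$, there is a rule $L$ of ratio $\rho$ on $\T_n$, $n=r+1$, with the following property. For every form $G$ positive on $\T_r$, the form $F(X)=G(x_2,\dots,x_n)$ terminates under $L$ iff $G$ terminates on the graph.
\end{theorem}

\begin{proof}
We first complete the graph. At each given state $q$, every unused cell of $\Gamma_q$ gives a new arc $q\to n$, whose matrix has the vectors $\hat v$ of that cell as columns. For each remaining $q\le n$, including $q=n$, let $\Gamma_q$ be the barycentric subdivision, let $\hat v=v$, and let the matrices of the barycentric rule be arcs $q\to n$.

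Write $X^{[q]}$ for $X$ with its $q$-th coordinate deleted. Choose $N\ge3$ with $n/N\le2\rho$. Cut $\T_n$ by all hyperplanes $x_i=j/N$, and triangulate the resulting polytopal complex without new vertices (see \cite{DRS}). Every cell has $\ell_1$-diameter at most $n/N$, and further subdivision preserves this.

The only cell containing $e_q$ is the corner $\{x_q\ge1-1/N\}$, and these corners are disjoint. Identify the facet $B_q=\{x_q=1-1/N\}$ of the corner with $\T_r$ by $X\mapsto NX^{[q]}$, and subdivide it by $\Gamma_q$. Every simplex meeting $B_q$ is the join of a face of $B_q$ and an opposite face, so this subdivision extends by joins. Do this for each $q$ in turn.

Choose a rational $\varepsilon>0$ with $\varepsilon\|\hat v\|_1<1/N$ for all $\hat v$. For each $q$ and each vertex $v$ of $\Gamma_q$, star the edge from $e_q$ to $v$ at the point $p_v$ with $p_v^{[q]}=\varepsilon\hat v$. The cells containing $e_q$ are now the simplexes $[e_q,p_{v_1},\dots,p_{v_r}]$, one for each arc leaving $q$.

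For an arc $q\to q'$ with matrix $M$, put $e_q$ in position $q'$. Put the points $p_v$ in the other positions, in the order of the columns of $M$. The resulting matrix $A$ satisfies
\[
Ae_{q'}=e_q,\qquad (AX)^{[q]}=\varepsilon MX^{[q']}.
\]
Order all other cells arbitrarily. This defines $L$.

Since the matrices are injective, $A_1\cdots A_m\T_n$ contains $e_1$ iff $A_1,\dots,A_m$ are the cells of a path $\gamma$ in the completed graph. If $\gamma$ ends at $q$ and $d=\deg G$, then
\begin{equation}\label{path}
F(A_1\cdots A_mX)=\varepsilon^{dm}\,G(M_\gamma X^{[q]}).
\end{equation}
So if $F$ terminates, then $G$ terminates on the graph.

Conversely, suppose that $G$ terminates on the graph, and take an infinite sequence in $L$. There are three cases.
\begin{itemize}
\item Some simplex $A_1\cdots A_m\T_n$ misses $e_1$. Then $F$ is positive on it, and Lemmas \ref{ratio} and \ref{pd} give a longer prefix that makes $F$ trivially positive.
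\item The sequence is a path that reaches state $n$ after a prefix $\gamma$. Then $G(M_\gamma Y)$ is positive on $\T_r$ and all later arcs are barycentric. Apply Lemma \ref{pd} to the barycentric rule and use (\ref{path}).
\item The sequence is a path of the given graph. Use the hypothesis and (\ref{path}).
\end{itemize}
By Lemma \ref{konig}, $F$ terminates.
\end{proof}

\begin{corollary}\label{lift}
Given a colored rule $L'$ on $\T_r$ and $\rho\in(0,1)$, there is a colored rule $L$ of ratio $\rho$ on $\T_{r+1}$ such that, for every $G$ positive on $\T_r$, the form $G(x_2,\dots,x_{r+1})$ terminates under $L$ iff $G$ terminates under $L'$.
\end{corollary}
\begin{proof}
Use the graph with one state whose arcs are the matrices of $L'$. No other state is reached, so the preceding proof depends only on the ratio and on the cells at $e_1$. Give $e_1$ color $1$, and give $p_v$ the color of $v$ plus one. Apply Lemma \ref{color} to the subcomplex formed by these cells.
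\end{proof}

Admissibility can be arranged by duplicating variables. We need only the following case.

\begin{corollary}\label{two}
Take a substitution graph of order $r$ with at most two arcs leaving each state. There are an integer $n$ and a partition of $x_2,\dots,x_n$ into $r$ nonempty groups, with sums $y_1,\dots,y_r$, for which the following holds. For every $\rho\in(0,1)$ there is a rule of ratio $\rho$ on $\T_n$ such that, for every $G$ positive on $\T_r$, the form $G(y_1,\dots,y_r)$ terminates under the rule iff $G$ terminates on the graph.
\end{corollary}
\begin{proof}
Choose $\nu\ge2$ with $r\nu$ at least the number of states. Let $D^+$ and $D^-$ be nonsingular normalized rational $\nu\times\nu$ matrices whose first rows have all entries above $\frac12$ and below $\frac12$, respectively. Replace the matrices $M,M'$ leaving a state by $M\otimes D^+$ and $M'\otimes D^-$.

On $\mathbb{R}^r\otimes\mathbb{R}^\nu$, let $\lambda$ be the sum of the coordinates with second index $1$ minus the sum of the others. After normalization, the columns of the two matrices span simplexes $\sigma^\pm\subset\T_{r\nu}$ with $\pm\lambda>0$ on $\sigma^\pm$. Lift their vertices to height $|\lambda|$, and lift the remaining vertices of $\T_{r\nu}$ to height $|\lambda|+1$. The lower hull gives a polytopal subdivision having $\sigma^\pm$ as cells, with supporting functions $\pm\lambda$. Triangulate it without new vertices. Since $\sigma^+$ and $\sigma^-$ share no vertex, the columns can serve as the vectors $\hat v$. A state with fewer arcs is treated in the same way, so the new graph is admissible.

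Let $\Pi$ sum over the second index. Then $\Pi(M\otimes D^\pm)=M\Pi$, and a form $H$ is trivially positive iff $H\circ\Pi$ is. Apply Theorem \ref{real} to $G\circ\Pi$.
\end{proof}

\section{Critical constants of convergent subdivisions}

Let $s,t$ be rational linear forms with nonnegative coefficients, and put
\[
F_\theta=s^2-2\theta st+t^2,\qquad 0\le\theta<1 .
\]
By Lemma \ref{konig}(ii), the $\theta$ for which $F_\theta$ terminates under a given rule form an interval containing $0$. Call its supremum the \emph{critical constant}. Which numbers can it be?

A real number is \emph{lower semicomputable} if it is the limit of a computable nondecreasing sequence of rationals. Every critical constant is of this kind, since we can enumerate the pairs $(\theta,m)$, with $\theta$ rational, for which $F_\theta$ terminates within $m$ steps. The next theorem shows that there is no other restriction.

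\begin{theorem}\label{main}
There is an integer $n$ such that for every $\rho\in(0,1)$ there is a rule of ratio $\rho$ on $\T_n$ with the following property. For every lower semicomputable $\theta^*\in(0,1)$ there are rational linear forms $s,t$ with nonnegative coefficients such that, for $0\le\theta<1$,
\[
s^2-2\theta st+t^2\ \text{ terminates}\iff\theta<\theta^* .
\]
Each of $x_2,\dots,x_n$ occurs in exactly one of $s,t$, and $x_1$ occurs in neither. In particular $e_1$ is the only zero of these forms on $\T_n$.
\end{theorem}

The proof builds a graph in which $\theta^*$ is the least cost of an infinite path.

\subsection{A machine that pays a prescribed amount}

We use counter machines with counters $a_1,\dots,a_\kappa\in\mathbb{N}$ and four kinds of labelled instructions:
\begin{itemize}
\item increment $a_j$;
\item test $a_j$, going to one label if it is zero, and otherwise decrementing it and going to another;
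\item \emph{halve};
\item \emph{pay}, which pays $2^{-i}$ if \emph{halve} has been executed $i$ times so far.
\end{itemize}
There is no halting instruction.

\begin{lemma}\label{pay}
There is one such machine with the following property. From a program for a lower semicomputable $\alpha>0$ one can compute $p\in\mathbb{N}$ such that the machine, started with counters $(p,0,\dots,0)$, pays $\alpha$ in total.
\end{lemma}
\begin{proof}
Let $q_i\ge0$ be a computable nondecreasing sequence of rationals with limit $\alpha$. Put $r_i=2^{-i}\lfloor2^iq_i\rfloor$ and $r_{-1}=0$. The numbers $c_i=2^i(r_i-r_{i-1})$ form a computable sequence in $\mathbb{N}$, and $\sum c_i2^{-i}=\alpha$. Counter machines are universal \cite{Min}. So one machine, given an index $p$ of this sequence, can compute $c_i$, pay $c_i$ times and halve once, for $i=0,1,\dots$ in turn.
\end{proof}

Fix this machine. A test instruction gives two \emph{moves}, the zero move and the decrement move. Every other instruction gives one move. A move changes the counters by a fixed vector $\Delta=(\Delta_1,\dots,\Delta_\kappa)$ with entries in $\{0,\pm1\}$. Put $\Delta_0=0$.

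\subsection{A simulation with costs}

A graph cannot test a counter. We therefore let a path choose its moves freely and make wrong choices expensive.

Fix integers $h,U\ge1$. We use integer vectors $u=(u_0,\dots,u_\kappa)$ and $v=(v_0,\dots,v_\kappa)$, with initial values
\[
u=U(1,p,0,\dots,0),\qquad v=0 .
\]
A \emph{run} consists of rounds $k=0,1,\dots$. In round $k$ put $\delta=2^{-h-k}$ and do the following.
\begin{enumerate}
\item Choose a move at the current label, regardless of any counter values.
\item For $j=0,\dots,\kappa$, choose an integer $\tau_j\ge0$. If the move is a zero move for $a_j$, then $\tau_j$ must be $0$. Subtract $\tau_j$ from $u_j$ and add $2\tau_j$ to $v_j$. When $j=0$, also add $2\tau_0\Delta$ to $v$. Then charge $\delta(2^{u_j}+2^{-u_j})$.
\item Exchange $u$ and $v$. Carry out the move if it is \emph{pay} or \emph{halve}, charging any payment. Go to the target label of the move.
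\end{enumerate}
The \emph{cost} of a run is the sum of its charges. Step 2 charges at least $2(\kappa+1)\delta$ in each round, hence at least
\[
\omega=4(\kappa+1)2^{-h}
\]
in total.

\begin{lemma}\label{cost}
Suppose the machine pays $\alpha$ on input $p$, and $\omega+\alpha<1$. For a suitable $U$, computable from $p$ and $h$, the least cost of a run is $\omega+\alpha$, and it is attained.
\end{lemma}
\begin{proof}
Choose the true moves of the machine, and always take $\tau_j=u_j$. At the start of round $k$ we then have $v=0$ and $u=2^kU(1,a_1,\dots,a_\kappa)$, where the $a_j$ are the true counters. This run is allowed, and its cost is $\omega+\alpha$.

It remains to show that a run of cost at most $1$ uses the true moves, for then it costs at least $\omega+\alpha$. Let $u^k,v^k$ be the vectors at the start of round $k$, and let $E^k_j=u_j^k-\tau_j$ be the value charged in step 2. The bound on the cost gives $|E^k_j|\le k+h$. Since $v^0=0$ and $v^k=E^{k-1}$ for $k\ge1$, also $|v^k_j|\le k+h$.

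Let $a^k\in\mathbb{Z}^\kappa$ be obtained from $(p,0,\dots,0)$ by adding the vectors $\Delta$ of the first $k$ chosen moves. Then $|a_j^k|\le p+k$. For $j\ge1$ put $w_j^k=u_j^k-a_j^ku_0^k$, so that $w_j^0=0$. Steps 2 and 3 give
\begin{align*}
u_0^{k+1}-2u_0^k&=v_0^k-2E_0^k,\\
w_j^{k+1}-2w_j^k&=v_j^k-2E_j^k+2a_j^kE_0^k-a_j^{k+1}v_0^k .
\end{align*}
Both right sides are bounded in absolute value by $\beta_k=(k+h)(3p+3k+4)$. Put $\beta=\sum_k\beta_k2^{-k-1}$, an integer computable from $p$ and $h$, and take $U=3\beta+1$. Dividing the recurrences by $2^{k+1}$ and summing, we get
\[
u_0^k\ge2^k(U-\beta)>2^{k+1}\beta,\qquad |w_j^k|\le2^k\beta .
\]
Also $|E_j^k|\le k+h\le2^kh\le2^k\beta$.

If $a_j^k\le-1$, then $u_j^k<-2^k\beta$, so $\tau_j=u_j^k-E_j^k<0$, which is not allowed. Thus the $a_j^k$ are never negative, and a zero counter is never decremented. If $a_j^k\ge1$, then $u_j^k>2^k\beta$, so $\tau_j>0$ and the move is not a zero move for $a_j$. Hence all the moves are the true ones.
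\end{proof}

\subsection{The substitutions of the simulation}

We store the state of a run in a row vector $\sigma$ of positive rational \emph{registers}:
\[
P_j^\pm=\delta\,2^{\pm u_j},\qquad Q_j^\pm=\delta\,2^{\pm v_j}\quad(0\le j\le\kappa),\qquad \pi=2^{-i},
\]
where $i$ counts the \emph{halve} moves so far. We form a graph, independent of $p,h,U$, with a state for each label and a chain of states for each move. State $1$ is the initial label. Each arc first makes a charge $\sigma c$, with $c\ge0$ a fixed column, and then replaces $\sigma$ by $\sigma A$, with $A$ a fixed permutation matrix times a positive diagonal matrix.

Step 1 is an arc from the label to the chain of the chosen move, with $c=0$ and $A=I$. For each $j$, step 2 consists of three arcs:
\begin{itemize}
\item An entry arc charges $P_j^-$.
\item A loop charges $P_j^-$ and then performs the transfer of step 2 for $\tau_j=1$. This multiplies the registers by fixed powers of $2$, and it doubles $P_j^-$. The loop is omitted when $\tau_j$ must be $0$.
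\item An exit arc charges $P_j^+$.
\end{itemize}
Step 3 is one arc. It exchanges the registers $P$ and $Q$ and halves them, and it charges or halves $\pi$ if the move requires it. At most two arcs leave each state.

The entry arc and $\tau$ turns of the loop charge $1+(1+2+\dots+2^{\tau-1})=2^\tau$ times the value of $P_j^-$ on entry, which is its value on exit. So the three arcs together charge exactly $\delta(2^{u_j}+2^{-u_j})$, as in step 2. A path that stays in a loop forever has infinite cost. The other infinite paths are precisely the runs, with the same costs.

\begin{proof}[Proof of Theorem \ref{main}]
Give each arc the nonsingular nonnegative matrix
\[
M=\begin{bmatrix}A&c\\0&1\end{bmatrix},
\]
of order $r$ say, and take the rule of Corollary \ref{two}. It does not depend on $\theta^*$.

Given $\theta^*$, choose $h$ with $\omega<\theta^*$. Choose $p$ by Lemma \ref{pay} for $\alpha=\theta^*-\omega$, and $U$ by Lemma \ref{cost}. Let $\sigma$ be the initial vector of registers. With $y=(y_1,\dots,y_{r-1})^{\mathrm{Tr}}$, put
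\[
s=\sigma y,\qquad t=y_r .
\]
For $0\le\theta<1$ the form $F_\theta$, regarded as a form in $y_1,\dots,y_r$, is positive on $\T_r$.

Let $\gamma$ be a finite path with cost $H$ and final registers $\sigma'$. The substitution $M_\gamma$ fixes $t$ and turns $s$ into $\sigma'y+Ht$. So it turns $F_\theta$ into
\[
(\sigma'y)^2+2(H-\theta)(\sigma'y)\,t+(H^2-2\theta H+1)\,t^2 .
\]
The entries of $\sigma'$ are positive, and so is the last coefficient. Hence this form is trivially positive iff $H\ge\theta$.

By Lemma \ref{cost}, the least cost of an infinite path is $\theta^*$. If $\theta<\theta^*$, every infinite path has a prefix with $H\ge\theta$. On a path of cost $\theta^*$, every prefix has $H<\theta^*$, because positive charges remain. So $F_\theta$ terminates on the graph iff $\theta<\theta^*$, and Corollary \ref{two} completes the proof.
\end{proof}

Because the theorem fixes the answer on whole intervals of $\theta$, the resulting undecidability does not depend on exact coincidences among the coefficients.

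\begin{corollary}\label{robust}
For the rule of Theorem \ref{main} there is a computable sequence of rational quadratic forms $F^{(k)}$ with the following property. Let $F$ be any form obtained from $F^{(k)}$ by multiplying each coefficient by a number in $[0.9,1.1]$. Then $F$ is positive on $\T_n\setminus\{e_1\}$, and $F$ terminates iff the $k$-th Turing machine halts on empty input.

In particular, no computable function of a rational quadratic form bounds the number of steps of all those that terminate.
\end{corollary}
\begin{proof}
Let $\theta^*=\frac34$ if the machine halts and $\theta^*=\frac14$ otherwise. Fix $h$ with $\omega<\frac14$. A program approximating $\theta^*-\omega$ from below is computable from $k$, and hence so are $s$ and $t$. Put $F^{(k)}=F_{1/2}$.

The forms $s^2$, $st$, $t^2$ have no monomial in common. Therefore $F-0.9F_{11/18}$ and $1.1F_{9/22}-F$ are trivially positive. The first fact gives the positivity of $F$. Since $\frac14<\frac9{22}<\frac{11}{18}<\frac34$, the equivalence follows from Lemma \ref{konig}(ii). A computable bound on the number of steps would decide termination.
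\end{proof}

\section{Undecidability in few variables}

The number of variables in Theorem \ref{main} depends on the size of a universal machine, and only the first subdivision is required to be face-to-face. Can undecidability be had in small dimension, with every level face-to-face? It can, if we give up robustness.

\begin{theorem}\label{small}
Let $(r,d)=(4,3)$ or $(6,2)$.

\emph{(i)} There is a colored rule on $\T_r$ for which it is undecidable whether a given rational form of degree $d$, positive on $\T_r$, terminates.

\emph{(ii)} For every $\rho\in(0,1)$ there is a colored rule of ratio $\rho$ on $\T_{r+1}$ for which it is undecidable whether a given rational form of degree $d$, zero at $e_1$ and positive elsewhere on $\T_{r+1}$, terminates. For $d=2$ the forms can be taken to be quadratic forms in $x_2,\dots,x_7$ that are positive definite on $\mathbb{R}^6$.
\end{theorem}

By Lemma \ref{pd}, the rules in (i) are not convergent. Thus (i) complements \cite[Theorem 4.2]{HX}, where a non-convergent rule is shown to fail on a positive definite form.

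\subsection{A word equation}

The following lemma is a standard kind of undecidability for the infinite Post problem (compare Ruohonen \cite{Ru}). We prove the version that we need.

\begin{lemma}\label{pcp}
There are finitely many distinct pairs $(g_i,h_i)$ of nonempty words with two properties. Different words $g_i$ have different first letters, and likewise for the $h_i$. It is undecidable, given a word $u$, whether some infinite sequence $i_1,i_2,\dots$ satisfies
\begin{equation}\label{word}
g_{i_1}g_{i_2}\cdots=u\,h_{i_1}h_{i_2}\cdots .
\end{equation}
\end{lemma}
\begin{proof}
Fix a deterministic Turing machine with an undecidable halting problem. We may assume that it has a one-way infinite tape, never leaves the left end, and halts only for lack of a transition. Write a configuration as $\alpha qa\beta\#$, where $q$ is the state and $a$ is the scanned symbol. Let $\sqcup$ be the blank.

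The \emph{basic pairs} are $(a,a)$ for tape symbols $a$, the pair $(\#,\sqcup\#)$, the pairs $(qa,bq')$ for right moves, and the pairs $(cqa,q'cb)$ for left moves and tape symbols $c$. A configuration factors into left words of basic pairs iff a move is possible. The right words then spell the next configuration.

For the $k$-th basic pair $(f_1\cdots f_l,\ f'_1\cdots f'_{l'})$, introduce new letters $\langle k,j\rangle$ and $[k,j]$, and take the pairs
\[
\text{(a) }(f_j,\langle k,j\rangle),\qquad
\text{(b) }(\langle k,1\rangle\cdots\langle k,l\rangle,\ [k,1]\cdots[k,l']),\qquad
\text{(c) }([k,j],f'_j).
\]
These are the pairs $(g_i,h_i)$. The condition on first letters is clear.

Let $u$ be a configuration, and suppose that (\ref{word}) holds. The sequence begins with $|u|$ pairs of type (a). Their right words form a word $u_1$, and the rest of the sequence solves (\ref{word}) for $u_1$. The last letter of $u_1$ stands for $\#$; it is a left word by itself and occurs in no other left word. So the next pairs, of type (b), have left words that spell exactly $u_1$. They describe a factorization of $u$ into basic left words, so a move is possible. Their right words form a word $u_2$, and the next $|u_2|$ pairs, of type (c), turn $u_2$ into the next configuration $u'$. The remaining sequence solves (\ref{word}) for $u'$. By induction the machine never halts.

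Conversely, if it never halts, these steps produce a solution. Hence (\ref{word}) is solvable iff the machine runs forever from $u$.
\end{proof}

\subsection{The cells and the forms}

Give the $N$ letters the digits $2,4,\dots,2N$, and put $B=4N+4$. For a letter with digit $c$ let $\phi(\xi)=(c+\xi)/B$. Extend this to words by $\phi_{vw}=\phi_v\circ\phi_w$, and put $I_v=\phi_v([0,1])$. For nonempty words these intervals lie in $(0,\frac12)$, and words with different first letters have disjoint intervals. An infinite word $v$ determines a point $[v]\in(0,\frac12)$, common to the intervals of its prefixes, and different infinite words give different points.

Put $\Lambda(\xi,\eta)=\xi-\phi_u(\eta)$. Then (\ref{word}) says that $\Lambda$ vanishes at the point
\begin{equation}\label{point}
\bigl([g_{i_1}g_{i_2}\cdots],\ [h_{i_1}h_{i_2}\cdots]\bigr).
\end{equation}
We split the $r$ variables into a block $y=(y_1,y_2,y_3)$ and a block $z$ of size $r-3$.

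\smallskip
\emph{The cubic case.} Identify the triangle $\{\xi,\eta\ge0,\ \xi+\eta\le1\}$ with $\T_3$ by $y=(\xi,\eta,1-\xi-\eta)$. Let $C_i$ be the normalized matrix of the affine map $(\phi_{g_i},\phi_{h_i})$, and put $M_i=C_i\oplus[1]$. The triangles $C_i\T_3$ are pairwise disjoint and lie in the interior of $\T_3$. Let $\ell(y)$ be the linear form equal to $\Lambda$ on $\T_3$, and put $Q=z\,\ell(y)^2$.

\smallskip
\emph{The quadratic case.} Put
\[
b(\xi,\xi')=\bigl((1-\xi)(1-\xi'),\ \xi+\xi'-2\xi\xi',\ \xi\xi'\bigr)^{\mathrm{Tr}},\qquad b(\xi)=b(\xi,\xi).
\]
For $I_v=[\alpha,\alpha']$, let $B_v$ have columns $b(\alpha,\alpha)$, $b(\alpha,\alpha')$, $b(\alpha',\alpha')$. This matrix is positive and normalized. It satisfies $B_vb(\xi)=b(\phi_v(\xi))$, so it is nonsingular. The quantity $\xi+\xi'$ is a linear function of $b(\xi,\xi')$, so disjoint intervals give disjoint triangles $B_v\T_3$. Put $M_i=B_{g_i}\oplus B_{h_i}$. Let $Q(y,z)$ be the bilinear form with $Q(b(\xi),b(\eta))=\Lambda(\xi,\eta)^2$.

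\begin{lemma}\label{sign}
In both cases, an infinite sequence $i_1,i_2,\dots$ has a prefix for which $Q(M_{i_1}\cdots M_{i_m}X)$ is trivially positive iff it does not satisfy \eqref{word}.
\end{lemma}
\begin{proof}
Put $g=g_{i_1}\cdots g_{i_m}$ and $h=h_{i_1}\cdots h_{i_m}$. The substituted form is obtained in the same way as $Q$ from the nonzero affine function $\Lambda_m(\xi,\eta)=\Lambda(\phi_g(\xi),\phi_h(\eta))$.

If (\ref{word}) holds, then $\Lambda_m$ has a zero in $(0,\frac12)^2$ for every $m$. The substituted form is then nonzero and vanishes at a point with positive coordinates. So it has a negative coefficient.

Otherwise $\Lambda$ is nonzero at the point (\ref{point}), and for large $m$ the function $\Lambda_m$ has constant sign on $[0,1]^2$. Up to sign it is then a positive combination of $\xi,\eta,1-\xi-\eta$. It is also, up to sign, a positive combination of the four products of $\xi$ or $1-\xi$ with $\eta$ or $1-\eta$. Squaring the first expression in the cubic case, and the second in the quadratic case, gives nonnegative coefficients.
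\end{proof}

\begin{proof}[Proof of Theorem \ref{small}]
Finitely many disjoint triangles in the interior of $\T_3$ are cells of a triangulation of $\T_3$: add non-crossing segments between the vertices for as long as possible. In the cubic case take the cone over such a triangulation, and in the quadratic case take the join of two. We obtain a triangulation of $\T_r$ having the $M_i$ as cells.

Let $\Sigma$ be the subcomplex formed by these cells, colored by column number. This is consistent, since within a block two of the triangles are either disjoint or given by the same matrix. Lemma \ref{color} gives a colored rule $L'$ containing the $M_i$. It has two properties:
\begin{itemize}
\item[(A)] The supports of two adjacent vertices either intersect or together cover $\{1,\dots,r\}$.
\item[(B)] Every cell other than the $M_i$ has a vertex of full support.
\end{itemize}
Indeed, the support of a vertex of $\Sigma$ is a whole block. After the first stage of Lemma \ref{color}, the ends of an edge outside $\Sigma$ have nested supports, and every cell outside $\Sigma$ has an interior vertex. Later starrings preserve (A) and (B), because the support of the new vertex is the union of the supports in the starred simplex.

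Let $A,A'\in L'$, where $A$ is not one of the $M_i$. Then any two columns of $AA'$ have intersecting supports. For by (A), the corresponding columns of $A'$ either share an index, or one of them uses the column of $A$ given by (B).

Let $s$ and $t$ be the sums of the variables in the two blocks. We have just shown that $AA'$ cannot have one column supported in the first block and another supported in the second. So $s$ or $t$ is positive on all its columns, and every monomial of degree $d$ has a positive coefficient in $(s^d+t^d)(AA'X)$. Let $\mu>0$ be the least of these coefficients over all such pairs $A,A'$.

Let $\|Q\|$ be the sum of the absolute values of the coefficients of $Q$. After any normalized substitution, the coefficients of $Q$ are at most $d!\,\|Q\|$ in absolute value. Choose an integer $K>\|Q\|\max(1,d!/\mu)$, and put
\[
G_u=Q+K\bigl(s^d+t^d+x_1^d+\dots+x_r^d\bigr).
\]
This form is computable from $u$ and positive on $\T_r$. For $d=2$ it is positive definite on $\mathbb{R}^6$.

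Consider an infinite sequence in $L'$. Suppose first that it leaves the set $\{M_i\}$. Let $A$ be its first matrix outside this set, and let $A'$ be the next one. The $M_i$ fix $s$ and $t$, so by the choice of $K$ the prefix ending with $A'$ makes $G_u$ trivially positive.

Suppose now that the sequence consists only of matrices $M_i$. After any prefix, $G_u-Q$ is trivially positive and each of its monomials involves one block, while each monomial of $Q$ involves both. So $G_u$ becomes trivially positive exactly when $Q$ does.

By Lemmas \ref{konig} and \ref{sign}, $G_u$ terminates under $L'$ iff (\ref{word}) has no solution. Lemma \ref{pcp} now gives (i), and Corollary \ref{lift} gives (ii).
\end{proof}

\section{Examples}

\textbf{Example 1.} Take one state and one loop, with matrix
\[
M=\begin{bmatrix}\frac12&\frac14\\[2pt]0&1\end{bmatrix}.
\]
This graph is admissible. With $s=y_1$ and $t=y_2$, the cost after $m$ arcs is $\frac12(1-2^{-m})$. So Theorem \ref{real} gives a convergent rule on the triangle under which $x_2^2-2\theta x_2x_3+x_3^2$, $0\le\theta<1$, terminates exactly for $\theta<\frac12$.

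\medskip
\textbf{Example 2.} Chaitin's halting probability $\Omega\in(0,1)$ is lower semicomputable and not computable \cite{Ch}. By Theorem \ref{main}, there are a convergent rule and two fixed rational linear forms $s,t$ for which the rule proves $s^2+t^2\ge2\theta st$, $0\le\theta<1$, exactly when $\theta<\Omega$. Termination is therefore undecidable already within this one-parameter family, with $\theta$ rational.

\medskip
\textbf{Example 3.} Take one state and two loops, with matrices
\[
\begin{bmatrix}1&\frac23\\[2pt]0&\frac13\end{bmatrix}\oplus[1],\qquad
\begin{bmatrix}\frac13&0\\[2pt]\frac23&1\end{bmatrix}\oplus[1].
\]
They are the cones over the two outer thirds of an edge, so Theorem \ref{real} gives a convergent rule on $\T_4$. Let $f$ be an irreducible rational binary form of degree $k\ge2$, and put
\[
F=x_4f(x_2,x_3)^2+(x_2+x_3)^{2k+1}+x_4^{2k+1}.
\]
Along an infinite path the intervals shrink to a point $\xi$ of the middle-third Cantor set. If $f(1-\xi,\xi)\ne0$, the coefficients of $f$ eventually have one sign. If $f(1-\xi,\xi)=0$, then $\xi$ is irrational and so interior to every interval, and $f^2$ always keeps a negative coefficient. Hence $F$ terminates iff $f(1-\xi,\xi)$ has no root in the Cantor set. Whether this rule proves all these forms is thus Mahler's question \cite{Ma} on irrational algebraic numbers in the Cantor set.

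\medskip
We have not settled whether termination is decidable for convergent rules in at most four variables, or for the barycentric rule.

\begin{thebibliography}{99}
\bibitem{HX} X. Hou, S. Xu, Simplex subdivisions and nonnegativity decision of forms, arXiv:0912.4430.
\bibitem{Yang} L. Yang, Solving harder problems with lesser mathematics, Proc. 10th Asian Technology Conference in Mathematics, 2005, 37--46.
\bibitem{Yao} Y. Yao, Termination of the sequence of SDS sets and machine decision for positive semi-definite forms, arXiv:0904.4030.
\bibitem{HS} X. Hou, J. Shao, Completeness of the WDS method in checking positivity of integral forms, arXiv:0912.1649.
\bibitem{Sloth} C. Sloth, Nonnegative polynomial with no certificate of nonnegativity in the simplicial Bernstein basis, arXiv:1710.05735.
\bibitem{Fr} R. Freivalds, Probabilistic two-way machines, Lecture Notes in Computer Science 118, 1981, 33--45.
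\bibitem{CL} A. Condon, R. J. Lipton, On the complexity of space bounded interactive proofs, Proc. 30th FOCS, 1989, 462--467.
\bibitem{MHC} O. Madani, S. Hanks, A. Condon, On the undecidability of probabilistic planning and related stochastic optimization problems, Artificial Intelligence 147 (2003), 5--34.
\bibitem{HM} M. Hochman, T. Meyerovitch, A characterization of the entropies of multidimensional shifts of finite type, Ann. of Math. 171 (2010), 2011--2038.
\bibitem{Dube} S. Dube, Undecidable problems in fractal geometry, Complex Systems 7 (1993), 423--444.
\bibitem{BC} V. D. Blondel, V. Canterini, Undecidable problems for probabilistic automata of fixed dimension, Theory Comput. Syst. 36 (2003), 231--245.
\bibitem{Iz} I. Izmestiev, Extension of colorings, European J. Combin. 26 (2005), 779--781.
\bibitem{DRS} J. A. De Loera, J. Rambau, F. Santos, Triangulations, Springer, 2010.
\bibitem{Min} M. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.
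\bibitem{Ru} K. Ruohonen, Reversible machines and Post's correspondence problem for biprefix morphisms, Elektron. Informationsverarb. Kybernet. 21 (1985), 579--595.
\bibitem{Ch} G. J. Chaitin, A theory of program size formally identical to information theory, J. ACM 22 (1975), 329--340.
\bibitem{Ma} K. Mahler, Some suggestions for further research, Bull. Austral. Math. Soc. 29 (1984), 101--108.
\end{thebibliography}
\end{document}
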